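# Optimal Polynomial-Time Rates for Sparse Tensor Additive Regression with Diverging Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse tensor additive regression (STAR) explains a scalar response by univariate functions of the entries of a tensor. These functions are tied together by low rank and by a support that all spline coefficients share. The existing theory requires bounded sparsity and a good starting point. For covariates with independent entries, we determine the best error exponent attainable in polynomial time, for every tensor order, every shape, and every polynomial growth of the sparsity levels. An estimator that screens the modes in a specific order and then applies a spectral step attains this exponent without initialization. Under the hypergraphic planted clique conjecture, no polynomial-time estimator improves on it. The optimal rate involves both the estimation exponent $2\kappa/(2\kappa+1)$ and the nonparametric testing exponent $4\kappa/(4\kappa+1)$, although the latter is absent from the minimax rate. For matrix covariates with sparsity $s\le\sqrt p$, a computational gap opens at $s=n^{1/(4\kappa+3)}$.

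## 1 Introduction

Brain images and advertising records are naturally stored as multiway arrays, which often have far more entries than there are subjects. Regression on such arrays is usually made feasible by a linear model with a low-rank coefficient (Zhou et al., 2013). To capture nonlinear effects, Hao et al. (2021) introduced the STAR model

$$
y_i=\mathcal T^*(\mathcal X_i)+\epsilon_i,\qquad \mathcal T^*(\mathcal X)=\sum_{j\in[p_1]\times\cdots\times[p_m]}f_j(\mathcal X_j),\qquad i=1,\dots,n. \tag{1}
$$

The components have smoothness $\kappa$. Their spline coefficient tensors have low rank, and all of them vanish outside one box with sides $s_1,\dots,s_m$.

Hao et al. give the rate $n^{-2\kappa/(2\kappa+1)}$, up to a logarithm, for alternating minimization started near the truth, with bounded $s_k$. They leave two problems open: diverging sparsity and spectral initialization. These problems bear on the purpose of the model. When the $s_k$ are bounded, a sparse additive fit to the vectorized tensor has the same rate (Huang et al., 2010). Low rank can improve the rate only when the sparsity grows, and the improvement is useful only if it can be computed.

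In this paper, we find how much of the improvement can be computed. Consider first a cubic tensor, with $p_k=p$ and $s_k=s$. Up to logarithms, the minimax rate is $(s/n)^{2\kappa/(2\kappa+1)}$. We show that the optimal polynomial-time rate, when it is below one, is

$$
\underbrace{\Big(\frac{s^{m/2}}n\Big)^{\frac{2\kappa}{2\kappa+1}}}_{\text{unknown factors}}
+\underbrace{\min\bigg\{\Big(\frac{p^{m/2}}n\Big)^{\frac{2\kappa}{2\kappa+1}},\ \Big(\frac{s\,(s\wedge\sqrt p)^{m-1}}n\Big)^{\frac{4\kappa}{4\kappa+1}}\bigg\}}_{\text{unknown support}}. \tag{2}
$$

Section 4 gives the formula for arbitrary shapes. The upper bound is unconditional and holds within a factor $\log^3 n$. The lower bound matches its exponent and assumes the hypergraphic planted clique conjecture.

Without the rank constraint, no estimator can beat $(s^m/n)^{2\kappa/(2\kappa+1)}$. For $s\le\sqrt p$, the support term in (2) is this same expression with $\kappa$ doubled. Thus an efficient method gains polynomially from using the two structures together. For example, take $m=3$, $\kappa=1$, $s=n^{1/6}$ and $p\ge s^2$. Sparsity alone allows at best $n^{-1/3}$, the optimal polynomial-time rate is $n^{-2/5}$, and the minimax rate is $n^{-5/9}$.

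The lower bound has to overcome two obstacles.

1. When $s>\sqrt p$, the signals that are hardest to estimate are easy to detect, so a direct reduction from a detection problem is not tight. We hide one planted clique among many exchangeable signals, each occupying its own part of the covariate range.
2. The sample size may be much smaller than the number of entries, so regression data cannot be obtained by multiplying a noisy coefficient tensor by a design matrix. We generate the responses first and then the covariates, one entry at a time.

### 1.1 Other related work

Rates for vector sparse additive models are given by Huang et al. (2010) and Raskutti et al. (2012). Our marginal regressions follow Fan et al. (2011). The exponent $4\kappa/(4\kappa+1)$ is classical in testing (Ingster, 1987; Gayraud and Ingster, 2012).

For Gaussian tensor denoising, Zhang and Xia (2018) established a computational gap from hypergraphic planted clique. Zhang and Han (2019) combined thresholding with spectral projection. Our spectral step borrows the second-order initialization of Xia et al. (2021). Low-degree bounds for sparse tensor PCA appear in Choo and d'Orsi (2021) and Fu and Sohn (2026).

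The closest reductions are those of Luo and Zhang (2022) for tensor clustering. Where recovery is harder than detection, they use an additional conjecture on planted dense subgraphs. We need only the detection conjecture. For linear tensor regression, Diakonikolas et al. (2023) and Luo and Zhang (2024) prove lower bounds for restricted classes of algorithms. Oymak et al. (2015) show that sums of convex penalties do not combine the benefits of sparsity and low rank. Computational gaps in other nonparametric problems are studied by Lee and Wang (2023) and Luo and Gao (2024). None of these works treats many low-rank tensors on a common support, which is the feature of STAR that produces (2).

### 1.2 Notations and structure

We write $|\cdot|$ for the Euclidean norm of a vector or array, $\|\cdot\|$ for the matrix operator norm, and $\|\cdot\|_2$ for the $L_2$ norm under the covariate distribution. The mode-$k$ matricization is $\mathcal M_k$, and $s_{\max}=\max_k s_k$. Throughout, $m\ge2$ and $1\le s_k\le p_k\le n^{\beta_0}$ for a fixed $\beta_0$. Constants $c,C$ may depend on $m$, $\beta_0$ and the fixed quantities in Conditions 1–2.

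Section 2 specifies the model, Section 3 gives the estimator, and Section 4 states the results. The appendix proves the theorems, and the supplement proves the lemmas.

## 2 Sparse Tensor Additive Model

We observe $n$ independent samples from (1). Collect the components into a tensor-valued curve $F(x)=(f_j(x))_j$, $x\in[0,1]$.

**Condition 1 (Design and Noise).** The entries of $\mathcal X$ are independent. Each has an unknown density on $[0,1]$ with values in $[c_0,1/c_0]$. The noise is independent of $\mathcal X$, centered, and sub-Gaussian with fixed parameter $\sigma>0$.

**Condition 2 (Function Class).** Fix $\kappa>1/2$, $L>0$ and $R\ge1$, and put $\varrho=\lceil\kappa\rceil$. The class $\mathcal F$ consists of the curves with the following properties.

1. For all $x,x'$, $|F(x)|\le L$ and $|F^{(\varrho-1)}(x)-F^{(\varrho-1)}(x')|\le L|x-x'|^{\kappa-\varrho+1}$.
2. For all $x$ and $k$, $\operatorname{rank}\mathcal M_k(F(x))\le R$.
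3. There are sets $S_k\subset[p_k]$ of size at most $s_k$ such that $f_j=0$ for $j\notin S_1\times\cdots\times S_m$.

**Remark 1.** Only boundedly many B-splines are nonzero at any point. Hence B-spline coefficients of bounded CP rank, as assumed by Hao et al. (2021), imply property 2 with a constant $R$. Our lower bounds use only splines whose coefficient tensors have CP rank at most one, so they also hold in that formulation.

**Remark 2.** Property 1 keeps the total signal strength bounded as the sparsity grows. No lower bound is imposed on any component or singular value, and no incoherence is required. Independence of the entries is not among the stated conditions of Hao et al.; our upper bounds use it.

## 3 Estimation

Define

$$
\bar s_k=s_k\wedge\sqrt{p_k},\qquad J_k=s_k/\bar s_k .
$$

Number the modes so that $J_1\le\cdots\le J_m$, and put $J_{m+1}=\infty$. The estimator screens the modes in this order, because each screened mode makes the next one cheaper.

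Divide $[0,1]$ into $d$ equal bins. Let $\mathcal P_d$ be the space of functions that are polynomials of degree less than $\varrho$ on each bin. Place $\varrho$ equally spaced interior nodes in each bin, and call them $x_1,\dots,x_D$, where $D=\varrho d$. Then $\sum_h g(x_h)^2\asymp d\int g^2$ for $g\in\mathcal P_d$. The components are identified only up to constants, so our target is the array

$$
\Theta_{jh}=f_j(x_h)-D^{-1}\textstyle\sum_{h'}f_j(x_{h'}).
$$

A *pilot* $Y=(Y_{jh})$ is computed from a block of $n_0$ observations as follows. For each $j$, check whether

$$
n_0^{-1}\textstyle\sum_i g([\mathcal X_i]_j)^2\ge \frac{c_0}{2}\int g^2\quad\text{for all }g\in\mathcal P_d. \tag{3}
$$

If so, regress $y$ on the single entry $\mathcal X_j$ over $\mathcal P_d$, and let $Y_j\in\mathbb R^D$ be the fitted nodal values minus their average. Otherwise set $Y_j=0$.

Let $\tau^2=C_1d\log^3(n)/n$, and let $C_1,C_2$ be sufficiently large constants.

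**Algorithm 1: Ordered Screening and Spectral Projection**

1. Form $2m+4$ disjoint blocks of size $n_0=\lfloor n/(2m+4)\rfloor$. Compute a pilot from each block except the last. Set $\hat S_k=[p_k]$ for all $k$.
2. For $k=1,\dots,k^*$, where $k^*=\#\{k:J_k\le\sqrt d\}$:
   - Partition $\hat S_1\times\cdots\times\hat S_m$ into cells by fixing coordinate $k$ and every coordinate $l>k$ with $s_l\le\sqrt{p_l}$.
   - Put $g_k=\prod_{l<k}s_l\prod_{l>k:\,s_l>\sqrt{p_l}}p_l$. With two unused pilots $Y,Y'$, select a cell $I$ if $\sum_{j\in I}\langle Y_j,Y'_j\rangle>C_2\tau^2\sqrt{g_kD}$.
   - Replace $\hat S_k$ by the set of $k$-th coordinates of the selected cells.
3. Let $k^\circ$ index a longest side of the final box. For each pair $(h,h')$, use three unused pilots to form three copies $A^1,A^2,A^3$ of $Y_{\cdot h}-Y_{\cdot h'}$ restricted to the box. The same three pilots serve all pairs.
   - For $k\ne k^\circ$, let $P_k$ project onto the top $2R\wedge\#\hat S_k$ eigenvectors of the symmetric part of $\mathcal M_k(A^1)\mathcal M_k(A^2)^\top$.
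   - Apply these projections to $A^3$. Set to zero every mode-$k^\circ$ slice of norm at most $C_2\tau$. Call the result $\hat A_{hh'}$.
4. Set $\hat\Theta_{\cdot h}=D^{-1}\sum_{h'}\hat A_{hh'}$ on the box and zero elsewhere. If the box is empty, set $\hat\Theta=0$. Project $\hat\Theta$ onto the Euclidean ball of radius $L\sqrt D$.
5. Let $\hat f_j\in\mathcal P_d$ interpolate $\hat\Theta_j$. Output $\hat{\mathcal T}=\hat\mu+\sum_j\hat f_j$, where $\hat\mu$ is the mean residual in the last block.

The algorithm uses only least squares, thresholding and eigendecompositions, so it runs in polynomial time. It takes the parameters of the class as known.

## 4 Theory

We first bound the error of Algorithm 1 and compare it with the minimax risk. We then state a general hardness result and apply it to obtain a matching lower bound.

### 4.1 Error bounds

Put $a=\frac{2\kappa}{2\kappa+1}$, $b=\frac{4\kappa}{4\kappa+1}$ and

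$$
\Pi_k=\prod_{l<k}\sqrt{s_l}\ \prod_{l\ge k}\bar s_l,\qquad k=1,\dots,m+1 .
$$

The two rates of interest are

$$
\psi_{\rm stat}=1\wedge\Big(\frac{s_{\max}}n\Big)^a,\qquad
\psi_{\rm comp}=\psi_{\rm stat}\vee\max_{k\le m+1}\min\Big\{1,\Big(\frac{\Pi_k}n\Big)^a,\Big(\frac{J_k\Pi_k}n\Big)^b\Big\}. \tag{4}
$$

**Theorem 1 (Polynomial-Time Rate).** Suppose Conditions 1–2 hold. For every $1\le d\le\sqrt n$, Algorithm 1 satisfies

$$
\mathbb E\|\hat{\mathcal T}-\mathcal T^*\|_2^2\le C\log^3n\,\Big\{\underbrace{d^{-2\kappa}}_{\text{approximation}}+\underbrace{\frac{\sqrt d}n\sum_{k\le k^*}J_k\Pi_k}_{\text{screening}}+\underbrace{\frac dn\big(\Pi_{k^*+1}+s_{\max}\big)}_{\text{projection}}\Big\}. \tag{5}
$$

With $d=\lfloor\psi_{\rm comp}^{-1/(2\kappa)}\rfloor$, the risk is at most $C\psi_{\rm comp}\log^3n$.

Screening costs $\sqrt d$ rather than $d$ because the support is shared, so evidence about it can be pooled over bins. The factors vary from bin to bin and must be estimated in each one.

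The next theorem supplies the benchmark. In all lower bounds, the entries of $\mathcal X$ are uniform on $[0,1]$ and the noise is $N(0,\sigma^2)$.

**Theorem 2 (Minimax Rate).** Without computational constraints,

$$
c\,\psi_{\rm stat}\le\inf_{\hat{\mathcal T}}\sup_{F\in\mathcal F}\mathbb E\|\hat{\mathcal T}-\mathcal T^*\|_2^2\le C\psi_{\rm stat}\log^4n .
$$

### 4.2 A general hardness property

A polynomial-time estimator is a randomized algorithm that runs in time polynomial in $n$ and returns a function that can be evaluated in polynomial time. As is customary in reductions to Gaussian models, real arithmetic and uniform or Gaussian draws have unit cost.

**Condition 3 (Hypergraphic Planted Clique).** Fix any $r\ge2$ and $\eta>0$. Consider the $r$-uniform hypergraph on $N$ vertices whose edges are present independently with probability $1/2$. For any sequence of clique sizes at most $N^{1/2-\eta}$, no randomized polynomial-time test distinguishes it, with both error probabilities tending to zero, from the same hypergraph with a uniformly placed clique of that size.

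This is a weak form of the conjecture in Zhang and Xia (2018) and Luo and Zhang (2020). From now on, $s_k=\lceil n^{\alpha_k}\rceil$ and $p_k=\lceil n^{\beta_k}\rceil$ for fixed $0\le\alpha_k\le\beta_k$.

**Theorem 3 (Hardness Property).** Suppose Condition 3 holds. Let $\gamma_1,\dots,\gamma_m\ge0$ have sum $\gamma$, and let $z>0$ and $0\le g\le z/2$ satisfy

$$
\gamma+g+z/2+2\kappa z=1. \tag{6}
$$

Suppose each mode $k$ satisfies at least one of

$$
\text{(i) }\ 2\gamma_k\le\alpha_k,\qquad\qquad\text{(ii) }\ 2\gamma_k\le\beta_k\ \text{ and }\ g+\gamma_k\le\alpha_k .
$$

Then, for every $\delta>0$, no polynomial-time estimator has worst-case risk over $\mathcal F$ at most $n^{-2\kappa z-\delta}$ for all large $n$.

The hard signal uses about $n^z$ bins, divided secretly among about $n^g$ rank-one parts. Each part lives on its own box with sides about $n^{\gamma_k}$. In a mode of type (i), all boxes fit inside a known support. In a mode of type (ii), they are spread over the whole mode.

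### 4.3 Application to the STAR model

**Theorem 4 (Optimality).** Suppose Condition 3 holds. For every choice of $(\alpha_k,\beta_k)_{k\le m}$ and every $\delta>0$, no polynomial-time estimator satisfies

$$
\sup_{F\in\mathcal F}\mathbb E\|\hat{\mathcal T}-\mathcal T^*\|_2^2\le n^{-\delta}\psi_{\rm comp}
$$

for all large $n$. This holds already for $R=1$.

**Corollary 5.** The following statements hold, with Condition 3 assumed for the impossibility claims.

1. A polynomially decaying risk is attainable in polynomial time if and only if $s_{\max}$ and $\prod_k(s_k\wedge\sqrt{p_k})$ are both polynomially smaller than $n$.
2. If only one sparsity level diverges, Algorithm 1 is minimax optimal up to logarithms.
3. For cubic tensors, $\psi_{\rm comp}$ has the order of (2), capped at one.
4. For cubic tensors with $s\asymp n^\alpha$, $0<\alpha<1$ and $p\ge s^2$, the minimax exponent is attainable in polynomial time if and only if $m=2$ and $\alpha\le1/(4\kappa+3)$.

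**Remark 3.** Theorem 4 also limits what initialization can achieve. Wherever $\psi_{\rm comp}$ polynomially exceeds $\psi_{\rm stat}$, no efficient initializer followed by efficient local refinement reaches the minimax rate uniformly over $\mathcal F$.

## Appendix

### A1 Proof of Theorem 1

Fix a large constant $C_0$. Call a random array $Z$ a *$\tau$-noise* if, for every finite subset $\mathcal A$ of the Euclidean unit ball,

$$
\mathbb P\Big(\max_{v\in\mathcal A}|\langle v,Z\rangle|>\tau\sqrt{1+\log\#\mathcal A}\Big)\le n^{-C_0}.
$$

Standard nets give the following bounds, each with probability at least $1-n^{-C_0}$.

- **(N1)** The projection of $Z$ onto a fixed subspace of dimension $r$ has norm at most $C\tau\sqrt r$.
- **(N2)** If $Z$ is a $q\times q'$ matrix, then $\|Z\|\le C\tau\sqrt{q+q'}$.
- **(N3)** For a fixed $q\times q'$ matrix $V$, $\|ZV^\top\|\le C\tau\sqrt q\,\|V\|$.

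Restrictions of $Z$, and differences $Z_{\cdot h}-Z_{\cdot h'}$, are $2\tau$-noises.

**Lemma 1.** Suppose Conditions 1–2 hold, $d\le\sqrt n$, and $C_1$ is large enough. Every pilot has the form $Y=\Theta+\Delta+Z$, where $Z$ is a $\tau$-noise, $\mathbb E|\Delta|^2\le Cd^{1-2\kappa}$, and $\Delta_j=0$ whenever $f_j=0$. Both $\Delta$ and $Z$ depend on the data only through that pilot's block.

We apply the noise bounds only polynomially many times, always to objects that are independent of the block in question. For large $C_0$, all applications hold on an event of probability at least $1-1/n$. Steps One and Two take place on this event. Let $\mathcal E$ be the sum of $|\Delta|^2$ over all pilots.

**Step One: screening.** Suppose inductively that $\hat S_l\subset S_l$ for $l<k$. Each cell $I$ then has at most $g_k$ entries. By independence of the two pilots,

$$
|\langle Z_I,Z'_I\rangle|\le\tau|Z_I|\le C\tau^2\sqrt{g_kD},\qquad
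|\langle\Theta_I+\Delta_I,Z'_I\rangle|\le\tau|\Theta_I+\Delta_I|.
$$

The second bound also holds with the pilots exchanged.

If all components in $I$ vanish, the statistic equals $\langle Z_I,Z'_I\rangle$, and the cell is not selected. Hence $\hat S_k\subset S_k$. For any cell, expanding the statistic gives

$$
\langle Y_I,Y'_I\rangle\ge\tfrac12|\Theta_I|^2-C\big(|\Delta_I|^2+|\Delta'_I|^2+\tau^2\sqrt{g_kD}\big).
$$

An unselected cell therefore has $|\Theta_I|^2\le C(|\Delta_I|^2+|\Delta'_I|^2+\tau^2\sqrt{g_kD})$.

At most $s_k\prod_{l>k:\,s_l\le\sqrt{p_l}}s_l$ cells contain a nonzero component. This number times $\sqrt{g_k}$ is $J_k\Pi_k$. Every entry discarded at step $k$ lies in an unselected cell. Writing $\hat S$ for the final box, we obtain

$$
\sum_{j\notin\hat S}|\Theta_j|^2\le C\Big(\mathcal E+\tau^2\sqrt D\sum_{k\le k^*}J_k\Pi_k\Big). \tag{7}
$$

**Step Two: projection.** Let $q_k=\#\hat S_k$ and $q=\prod_kq_k$, and assume $q>0$. For $k>k^*$ we have $J_k>1$, so $p_k=\bar s_k^2$. Thus $\sqrt q\le\Pi_{k^*+1}$. Also $q_k\le\sqrt q$ for $k\ne k^\circ$.

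Fix $(h,h')$ and write $A^i=A+\Delta^i+Z^i$. Here $A$ is the restriction of $F(x_h)-F(x_{h'})$ to $\hat S$, so its matricizations have rank at most $2R$.

Fix $k\ne k^\circ$ and identify each tensor with its mode-$k$ matricization. Let $P^*$ be a projection of the same rank as $P_k$ with $P^*A=A$. Put $E=(I-P_k)A$ and $V^i=\Delta^i+Z^i$. The choice of $P_k$ gives $\langle(P_k-P^*)A^1,A^2\rangle\ge0$, which rearranges to

$$
|E|^2\le-\langle E,V^1+V^2\rangle+\langle(P_k-P^*)V^1,V^2\rangle. \tag{8}
$$

The rows of $E$ lie in the row space of $A$. Hence $E$ lies in a fixed subspace of dimension at most $2Rq_k$, and (N1) gives $|\langle E,Z^i\rangle|\le C\tau\sqrt{q_k}\,|E|$.

The matrix $P_k-P^*$ has norm at most one and rank at most $4R$. By (N2) and (N3), the last term of (8) is at most

$$
|\Delta^1||\Delta^2|+C\tau\sqrt{q_k}\,\big(|\Delta^1|+|\Delta^2|\big)+C\tau^2\sqrt{q_k(q_k+q/q_k)} .
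$$

Consequently,

$$
|E|^2\le C\big(|\Delta^1|^2+|\Delta^2|^2+\tau^2\sqrt q\big).
$$

Let $\mathcal P$ denote the product of the $m-1$ mode projections. Then $|A-\mathcal PA|^2$ is at most the sum of these bounds over $k\neq k^\circ$.

By (N1), every mode-$k^\circ$ slice of $\mathcal PZ^3$ has norm at most $C_2\tau$. Slices indexed outside $S_{k^\circ}$ contain neither signal nor bias, so they are set to zero. Thresholding changes each of the other slices by at most $C_2\tau$. Therefore

$$
|\hat A_{hh'}-A|^2\le C\Big(\sum_{i=1}^3|\Delta^i|^2+\tau^2(\Pi_{k^*+1}+s_{\max})\Big).
$$

Since $\Theta_{\cdot h}=D^{-1}\sum_{h'}(F(x_h)-F(x_{h'}))$, Jensen's inequality shows that, before projection onto the ball,

$$
\sum_{j\in\hat S}|\hat\Theta_j-\Theta_j|^2\le C\big(\mathcal E+D\tau^2(\Pi_{k^*+1}+s_{\max})\big). \tag{9}
$$

**Step Three: prediction error.** The ball in Algorithm 1 contains $\Theta$. Projection onto it does not increase the error, and it bounds $|\hat\Theta-\Theta|^2$ by $4L^2D$ on the exceptional event.

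Let $\tilde f_j\in\mathcal P_d$ be the piecewise Taylor polynomial of $f_j$. Condition 2 gives

$$
\sup_x\textstyle\sum_j(f_j-\tilde f_j)^2(x)\le Cd^{-2\kappa}. \tag{10}
$$

By independence of the entries and the equivalence of norms on $\mathcal P_d$,

$$
V:=\operatorname{Var}_{\mathcal X}\Big(\sum_j(\hat f_j-f_j)(\mathcal X_j)\Big)\le C\big(D^{-1}|\hat\Theta-\Theta|^2+d^{-2\kappa}\big).
$$

Estimating the intercept adds at most $(\sigma^2+V)/n_0$ to the risk. Taking expectations in (7) and (9) proves (5). The risk is also always bounded by a constant.

Finally, suppose $\psi=\psi_{\rm comp}<1$ and take $d=\lfloor\psi^{-1/(2\kappa)}\rfloor$. Then $d\le n^{1/(2\kappa+1)}\le\sqrt n$ and $d^{-2\kappa}\le C\psi$. The inequality $(u/n)^a\le\psi$ implies $du/n\le\psi$, and $(u/n)^b\le\psi$ implies $\sqrt d\,u/n\le\psi$. Thus (4) gives

$$
ds_{\max}/n\le\psi,\qquad\min\{d,\sqrt dJ_k\}\,\Pi_k/n\le\psi\quad(k\le m+1).
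$$

By the definition of $k^*$, these inequalities bound the screening and projection terms of (5). ∎

### A2 Proof of Theorem 2

**Upper bound.** Skip the screening step. Let $\hat A_{hh'}$ be a nearest point to $A^3$ among tensors that have matricization ranks at most $2R$ and are supported on a box with sides $s_k$. The error $\hat A_{hh'}-A$ then has ranks at most $4R$ and is supported on a box with sides at most $2s_k$.

Let $\mathcal U$ be the set of unit tensors of the latter kind, and let $\bar p=\prod_kp_k$. Enumerating supports and discretizing the orthonormal factors and the core gives a $\bar p^{-1/2}$-net of $\mathcal U$ with log-cardinality at most $Cs_{\max}\log n$. Also $|Z^3|\le C\tau\sqrt{\bar p}$ by (N1). With probability at least $1-1/n$, for all pairs,

$$
|\hat A_{hh'}-A|\le2|\Delta^3|+2\sup_{U\in\mathcal U}\langle U,Z^3\rangle\le2|\Delta^3|+C\tau\sqrt{s_{\max}\log n}.
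$$

Averaging over $h'$ and repeating Step Three gives risk at most $C(d^{-2\kappa}+ds_{\max}\log^4(n)/n)$, and also at most $C$. Take $d=\lfloor\psi_{\rm stat}^{-1/(2\kappa)}\rfloor$.

**Lower bound.** Let $\mathsf N$ be the uniform B-spline of degree $\varrho$ supported on $[0,1/2]$, so that $0\le\mathsf N\le1$. Set

$$
\phi(x)=\mathsf N(x)-\mathsf N(1-x),\qquad \phi_h(x)=\phi(dx-h+1),\quad h\in[d].
$$

For an array $B=(B_{jh})$, define

$$
F_B(x)=\sum_hB_{\cdot h}\phi_h(x),\qquad\mathcal T_B(\mathcal X)=\sum_{j,h}B_{jh}\phi_h(\mathcal X_j).
$$

Under the uniform design, the features $\phi_h(\mathcal X_j)$ are centered and orthogonal, with squared norm $c_\phi/d$, where $c_\phi=\int\phi^2\le1$. The $\phi_h$ occupy different bins. Hence property 1 of Condition 2 holds whenever

$$
\max_h|B_{\cdot h}|^2\le c\,d^{-2\kappa}. \tag{11}
$$

The B-spline coefficient tensors of $F_B$ are $0$ or $\pm B_{\cdot h}$.

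Now let $B_{jh}=\pm\theta$ on a single fiber of length $s_{\max}$, and zero elsewhere. Each $B_{\cdot h}$ has rank one. Take $d=\lceil(n/s_{\max})^{1/(2\kappa+1)}\rceil$ and $\theta^2=c\,d^{-2\kappa}/s_{\max}$ with $c$ small. Then (11) holds, and changing one sign gives Kullback–Leibler divergence at most $Cn\theta^2/d\le1$. Lemma 5 gives risk at least $c's_{\max}\theta^2\asymp\psi_{\rm stat}$. ∎

Using the whole box instead of a fiber gives the lower bound without a rank constraint that was quoted in the introduction.

### A3 Proof of Theorem 3

We use two lemmas. The first converts a hypergraph into Gaussian tensors. It combines the rejection kernels and cloning of Ma and Wu (2015) and Brennan et al. (2018) with the guessing of clique vertices from Brennan and Bresler (2020).

**Lemma 2.** Fix $e\ge1$. There are $\mu\asymp1/\log N$ and a polynomial-time randomized map with the following input and output. The input is a $2e$-uniform hypergraph on $N+2e-1$ vertices and an ordered list of $2e-1$ distinct vertices. The output consists of three tensors of orders $e,e,2e$. Up to total variation error $N^{-A}$, for every fixed $A$ and large $N$:

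1. Under the null hypothesis, all output entries are independent standard normals.
2. If a clique of size $\omega+2e-1$ is planted and the list is drawn uniformly from it, the outputs are $\mu\mathbf 1_K^{\otimes e}$, $\mu\mathbf 1_K^{\otimes e}$ and $\mu\mathbf 1_K^{\otimes2e}$ plus independent standard normal noise. Here $K$ is a uniform $\omega$-subset of $[N]$.

The second lemma converts Gaussian tensors into regression samples.

**Lemma 3.** Let $P$ be polynomially bounded in $n$, let $d\le n^{3/4}$, and let $w\in\mathbb R^{P\times d}$ be unknown. Suppose $\rho=\|\mathcal T_w\|_2^2\le1/2$ is known. We are given

$$
\mathsf Y=w+\nu_1G_1,\qquad\mathsf M=w\otimes w+\nu_2G_2,
$$

where $G_1,G_2$ are independent standard Gaussian arrays and $\nu_1,\nu_2$ are known. Assume that, for a small constant $c$,

$$
\big(\nu_1^2n/d+\nu_2^2n/d^2+\nu_2^2P\big)\log n\le c. \tag{12}
$$

Then a polynomial-time algorithm produces $n$ pairs $(\mathcal X_i,y_i)$ whose law is within total variation distance

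$$
C\Big(\frac nd\sum_{j,h}w_{jh}^4\Big)^{1/2}+\frac Cn
$$

of an independent sample with $\mathcal X$ uniform on $[0,1]^P$ and $y=\mathcal T_w(\mathcal X)+N(0,\sigma^2)$.

Suppose that an estimator contradicts Theorem 3. We construct a test that contradicts Condition 3.

**Step One: parameters.** Fix a large integer $Q$. Put $n=N^Q$, $\omega=\lfloor N^{1/2-1/Q}\rfloor$, and

$$
e_k=\lfloor2\gamma_kQ\rfloor,\quad e'=\lfloor2gQ\rfloor,\quad e''=\lfloor zQ\rfloor-e'\ge0,\quad e=\textstyle\sum_ke_k+e'+e''.
$$

Also put

$$
d=2N^{e'+e''},\qquad P=N^{\sum_ke_k},\qquad G=\lfloor N^{e'/2}\rfloor,\qquad\theta^2=n^{z-1-\delta/2}.
$$

In this proof, $\approx$ and $\lessapprox$ hide factors $n^{C/Q}$, where $C$ does not depend on $Q$ and $N$ is large. Thus

$$
d\approx n^z,\qquad P\approx n^{2\gamma},\qquad G\approx n^g,\qquad\omega^e\approx n^{\gamma+z/2}.
$$

We choose $Q$ so large that all hidden exponents are below $\min(\delta,z)/100$.

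**Step Two: an exchangeable signal.** Identify the $d$ bins with $[2N^{e'}]\times[N]^{e''}$. Let $\Omega_k=[s_k]$ if mode $k$ satisfies (i), and $\Omega_k=[p_k]$ otherwise. Draw independent uniform injections

$$
\iota_k:[N]^{e_k}\to\Omega_k,\qquad\iota_0:[N]^{e'}\to[2N^{e'}].
$$

Let $O$ be the orthogonal $N\times N$ cosine-transform matrix with independent random signs on its columns. Its entries are at most $\sqrt{2/N}$ in absolute value. For the hidden set $K$, define

$$
w_1=\theta\,\mathbf 1_{\iota_1(K^{e_1})}\otimes\cdots\otimes\mathbf 1_{\iota_m(K^{e_m})}\otimes\Big(\mathbf 1_{\iota_0(K^{e'})}\otimes(O\mathbf 1_K)^{\otimes e''}\Big).
$$

The factor in parentheses is indexed by bins.

Generate $w_2,\dots,w_G$ by the same formula, using fresh copies of $K$, $O$ and $\iota_1,\dots,\iota_m$. In place of $\iota_0(K^{e'})$, use uniformly random disjoint sets of size $\omega^{e'}$ from the complement of the range of $\iota_0$. This is possible because $G\omega^{e'}\le N^{e'}$, and it requires no knowledge of the hidden set.

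We now have $G$ disjoint subsets of $[2N^{e'}]$ of equal size. Their joint law is invariant under permutations of the ground set, so it is uniform over all such tuples. They are independent of the remaining factors, which are independent and identically distributed across parts. Hence $w_1,\dots,w_G$ are exchangeable. They are also orthogonal, with common squared norm $\theta^2\omega^e$.

Set $B=\sum_uw_u$. Each $B_{\cdot h}$ has CP rank at most one. Its support in a mode of type (i) lies in $[s_k]$. In a mode of type (ii), the union of the supports has size at most $G\omega^{e_k}\le n^{g+\gamma_k}\le s_k$.

Let $\mathcal G$ be the event that all $G$ vectors $O\mathbf 1_K$ have entries bounded by $\sqrt{\omega/N}\log N$. It is symmetric in the parts, and Hoeffding's inequality gives $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, using (6),

$$
\|w_u\|_\infty^2\lessapprox\theta^2n^{g-z/2},\qquad\max_h|B_{\cdot h}|^2\lessapprox\theta^2n^{\gamma+g-z/2}=n^{-2\kappa z-\delta/2}.
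$$

Thus (11) holds, and $F_B\in\mathcal F$ with $R=1$.

**Step Three: simulating the sample.** Apply the rotations and injections to the three tensors from Lemma 2. Fill missing coordinates with fresh noise and rescale. Under the alternative, this gives two independent observations $\mathsf Y,\mathsf Y'$ of $w_1$ with noise level $\nu_1=\theta/\mu$. It also gives an observation $\mathsf M$ of $w_1\otimes w_1$ with noise level $\nu_2=\theta^2/\mu$.

Apply Lemma 3 to $(\mathsf Y,\mathsf M)$ on the $P$ entries in the product of the ranges of $\iota_1,\dots,\iota_m$. The value $\rho=c_\phi\theta^2\omega^e/d$ is known and tends to zero. Equation (6) and $\kappa>1/2$ give $z<2/3$ and $\gamma+g+z\le1$. Therefore

$$
\nu_1^2n/d\approx n^{-\delta/2},\qquad\nu_2^2n/d^2\approx n^{-1-\delta},\qquad\nu_2^2P\approx n^{2(\gamma+z-1)-\delta}\le n^{-\delta},
$$

which verifies (12). On $\mathcal G$,

$$
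\frac nd\sum_{j,h}(w_1)_{jh}^4\le\frac nd|w_1|^2\|w_1\|_\infty^2\lessapprox n^{\gamma+g+z-1-\delta}\le n^{-\delta}.
$$

Draw all other covariate entries uniformly, and add the known quantity $\mathcal T_{B-w_1}(\mathcal X_i)$ to each response. Conditionally on the parts and injections, and uniformly on $\mathcal G$, the result is within total variation $o(1)$ of a sample from $\mathcal T_B$. It is independent of the noise in $\mathsf Y'$.

**Step Four: the test.** Run the estimator to obtain $\hat{\mathcal T}$. Compute $\hat B_{jh}$ as the average of $(d/c_\phi)\hat{\mathcal T}(\mathcal X)\phi_h(\mathcal X_j)$ over $n'$ fresh uniform points. The total Monte Carlo variance is at most $Cd^2(\prod_kp_k)\|\hat{\mathcal T}\|_2^2/n'$, which is negligible for a large polynomial $n'$.

Put $H=\hat B-\sum_{u\ge2}w_u$. Declare that there is a clique if

$$
\langle H,\mathsf Y'\rangle>\nu_1|H|\log N. \tag{13}
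$$

Repeat the whole procedure for every list in Lemma 2, and declare a clique if any repetition does. The total time is polynomial in $N$.

Under the null hypothesis, $\mathsf Y'$ is pure noise independent of $H$, up to the error in Lemma 2. Each repetition satisfies (13) with superpolynomially small probability. The total type I error therefore tends to zero.

Under the alternative, it suffices to consider a list drawn uniformly from the clique. By Step Three, we may replace the simulated sample by an exact sample from $\mathcal T_B$. Put $E=\hat B-B$, so that $H=w_1+E$. Since $G|w_1|^2/d\approx n^{-2\kappa z-\delta/2}$, Bessel's inequality and the assumed risk bound give

$$
\mathbb E|E|^2\mathbf 1_{\mathcal G}\le Cd\,n^{-2\kappa z-\delta}\le n^{-\delta/3}G|w_1|^2 .
$$

The law of the exact sample depends on the parts only through their sum. Exchangeability and orthogonality therefore give

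$$
\mathbb E\langle E,w_1\rangle^2\mathbf 1_{\mathcal G}=\frac1G\,\mathbb E\sum_u\langle E,w_u\rangle^2\mathbf 1_{\mathcal G}\le n^{-\delta/3}|w_1|^4 .
$$

With probability tending to one, it follows that

$$
\langle H,w_1\rangle\ge\tfrac12|w_1|^2,\qquad|H|^2\le2|w_1|^2(1+n^{-\delta/4}G).
$$

Conditionally on $H$ and $w_1$, the variable $\langle H,\mathsf Y'\rangle/(\nu_1|H|)$ is then normal with variance one. Its mean is positive, with square at least

$$
\frac{\mu^2\omega^e}{8(1+n^{-\delta/4}G)}.
$$

This grows polynomially, because $\omega^e\approx n^{\gamma+z/2}$, $G\le n^{z/2}$ and $z>0$. Thus (13) holds with probability tending to one, contradicting Condition 3. ∎

### A4 Proof of Theorem 4 and Corollary 5

Theorem 2 handles the term $\psi_{\rm stat}$ in (4). It remains to treat each index $k\le m+1$.

Write $\bar\alpha_l=\alpha_l\wedge\beta_l/2$ and $\lambda_l=\alpha_l-\bar\alpha_l$, with $\lambda_{m+1}=\infty$. The modes are ordered by $\lambda_l$; the order within ties affects (4) only by constants. Set

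$$
\gamma_l=\alpha_l/2\quad(l<k),\qquad\gamma_l=\bar\alpha_l\quad(l\ge k),
$$

so that $n^\gamma\asymp\Pi_k$.

If $\gamma<1$, take

$$
z=\max\Big\{\frac{1-\gamma}{2\kappa+1},\ \frac{1-\gamma-\lambda_k}{2\kappa+1/2}\Big\},\qquad g=\min\{\lambda_k,z/2\}.
$$

With this definition of $g$, the left side of (6) is the minimum of two increasing functions of $z$. It equals one at the larger of their two solutions, which is our $z$. Modes $l<k$ satisfy (i). Modes $l\ge k$ satisfy (ii), since $g\le\lambda_k\le\lambda_l$. Moreover,

$$
n^{-2\kappa z}\asymp\min\{(\Pi_k/n)^a,(J_k\Pi_k/n)^b\}.
$$

Theorem 3 gives the required bound.

If $\gamma\ge1$, scale all $\gamma_l$ down so that their sum is $1-\eta$. Take $g=0$ and $z=\eta/(2\kappa+1/2)$. Conditions (i) and (ii) persist, and $2\kappa z<\eta$. Since $\eta>0$ is arbitrary, no polynomial decay is possible. This proves Theorem 4.

For the corollary, $\Pi_k$ is nonincreasing in $k$ and $J_k\ge1$, which gives part 1. Part 2 follows from $\Pi_k\le\prod_ls_l\le Cs_{\max}$. For cubic tensors, $J_1=\cdots=J_m$, so only $k=1$ and $k=m+1$ matter; this gives part 3. In part 4, the term $(s^{m/2}/n)^a$ forces a gap when $m\ge3$. When $m=2$, the inequality $(s^2/n)^b\le(s/n)^a$ is equivalent to $s^{4\kappa+3}\le n$. ∎

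## Supplementary Materials

### S1 Proof of Lemma 1

Let $X_j\in[0,1]^{n_0}$ list entry $j$ over the block. Then $Y_j=W_jy$ for a matrix $W_j$ that depends only on $X_j$. By centering and (3),

$$
W_j\mathbf 1=0,\qquad\|W_j\|^2\le Cd/n.
$$

With $\bar f_l=f_l-\mathbb Ef_l(\mathcal X_l)$, set

$$
\Delta_j=W_jf_j(X_j)-\Theta_j,\qquad Z_j=W_j\Big(\epsilon+\sum_{l\ne j}\bar f_l(X_l)\Big).
$$

Then $Y=\Theta+\Delta+Z$, and $\Delta_j=0$ when $f_j=0$.

**Step One: bias.** The squares of an orthonormal basis of $\mathcal P_d$ sum to at most $Cd$ at every point. By Lemma 4, (3) fails with probability at most $De^{-cn/d}$, in which case $\Delta_j=-\Theta_j$.

When (3) holds, least squares reproduces the Taylor approximation $\tilde f_j$. Hence

$$
|\Delta_j|^2\le\frac{Cd}n|(f_j-\tilde f_j)(X_j)|^2+2\sum_h(f_j-\tilde f_j)^2(x_h).
$$

Take expectations, sum over $j$, and use (10) with the upper bound on the densities. This gives $\mathbb E|\Delta|^2\le Cd^{1-2\kappa}$.

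**Step Two: noise.** We use decoupling by random partition (de la Peña and Giné, 1999). For a set $I$ of entries, define

$$
u=\epsilon+2\sum_{l\notin I}\bar f_l(X_l),\qquad Z^I_j=2\cdot\mathbf 1\{j\in I\}\,W_ju.
$$

Averaging $Z^I$ over all subsets $I$ gives $Z$. By Jensen's inequality, it suffices to bound the moments of $\max_{v\in\mathcal A}|\langle v,Z^I\rangle|$ uniformly in $I$.

Condition on $u$. The vectors $W_ju$, $j\in I$, are independent. By exchangeability of the observations, $\langle v_j,W_ju\rangle$ has the law of $\sum_it_iu_{\pi(i)}$. Here $t=W_j^\top v_j$, and $\pi$ is an independent uniform permutation. This sum is centered because $\sum_it_i=0$.

Following Maurey (1979), reveal $\pi$ one coordinate at a time, in decreasing order of $|t_i|$. The conditional mean after step $i$ depends on $u_{\pi(i)}$ with coefficient $t_i$ minus the average of the remaining $t_l$. The martingale increment is therefore at most $4|t_i|\|u\|_\infty$. By Azuma's inequality and $|t|^2\le C(d/n)|v_j|^2$, the variable $\langle v,Z^I\rangle$ is conditionally sub-Gaussian with variance proxy $C(d/n)\|u\|_\infty^2$.

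Each $\bar f_l$ is bounded by $2L$, and their variances sum to at most $L^2/c_0$. Bernstein's inequality gives $(\mathbb E|u_i|^r)^{1/r}\le Cr$ for $r\ge1$. For $r=C_0\log n$, it follows that

$$
\Big(\mathbb E\max_{v\in\mathcal A}|\langle v,Z\rangle|^r\Big)^{1/r}\le C\sqrt{d/n}\;r\sqrt{r+\log\#\mathcal A}.
$$

Markov's inequality completes the proof. ∎

### S2 Proof of Lemma 2

Identify the unlisted vertices with $[N]$. For each nonempty $I\subset[N]$ of size at most $2e$, read the edge formed by $I$ and the first $2e-\#I$ listed vertices. Distinct sets use distinct edges. Under the alternative, the bit equals one if $I\subset K$. All other bits are independent and fair, as are all bits under the null.

Put $\mu_0=1/\log N$, and let $\varphi$ be the standard normal density. Map a one to a draw from $\varphi(x-\mu_0)$. Map a zero to a draw from the density proportional to $(2\varphi(x)-\varphi(x-\mu_0))_+$, using at most $N$ rounds of rejection sampling.

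The negative part of this difference is supported on $x>(\log2)/\mu_0$ and has mass at most $e^{-c\log^2N}$. A fair bit therefore becomes standard normal up to superpolynomially small error.

Each $I$ is the set of distinct indices of at most $C_e$ entries of the three tensors. Append $C_e-1$ fresh standard normals to its variable. Apply an orthogonal map that sends the first coordinate vector to $C_e^{-1/2}\mathbf 1$. This gives independent unit-variance copies with mean $\mu\mathbf 1\{I\subset K\}$, where $\mu=\mu_0/\sqrt{C_e}$, and with mean zero under the null. Assign them to those entries. ∎

### S3 Proof of Lemma 3

The construction is a discrete version of the time reversal of a diffusion (Anderson, 1982).

A uniform covariate is determined by three independent uniform variables: a bin $h\in[d]$, a position $U\in[0,1/2]$, and a sign $\xi$. The covariate is $(h-1+U)/d$ if $\xi=1$, and $(h-U)/d$ otherwise. Its only possibly nonzero feature is $\phi_h=\xi\,\mathsf N(U)$.

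Draw all bins $h_{ij}$ and positions $U_{ij}$ in advance. The target model is then

$$
y_i=\sum_ja_{ij}\xi_{ij}+N(0,\sigma^2),\qquad a_{ij}=w_{jh_{ij}}\mathsf N(U_{ij}).
$$

Write $m_4=d^{-1}\sum_{j,h}w_{jh}^4$, so that $\sum_j\mathbb Ea_{ij}^4\le m_4$. We may assume $nm_4\le1$.

**Step One: an ideal sampler.** Give the entries independent uniform times $t_j\in[0,1]$, shared by all observations, and process the entries in time order. Put

$$
v_0=\sigma^2+\rho,\qquad v_j=\sigma^2+(1-t_j)\rho,\qquad\chi(x)=\mathbb E\operatorname{sign}\big(x+N(0,2/\pi)\big).
$$

The function $\chi$ is odd, increasing and 1-Lipschitz, and $|\chi(x)-\tanh x|\le Cx^2$.

Consider one observation, drop the index $i$, and label the entries in time order. Draw $y=r_0\sim N(0,v_0)$. At step $j$, draw $\xi_j$ with conditional mean

$$
\chi_j=\chi(a_jr_{j-1}/v_j),
$$

and set $r_j=r_{j-1}-a_j\xi_j$.

We compare this sampler with the target, conditionally on times, bins and positions. Let $V_j=\sigma^2+\sum_{l>j}a_l^2$ and $x_j=a_jr_{j-1}/V_j$. Write $\varphi_V$ for the $N(0,V)$ density. The ideal and target densities of $(y,\xi)$ are

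$$
\varphi_{v_0}(r_0)\prod_j\frac{1+\xi_j\chi_j}2\qquad\text{and}\qquad2^{-P}\varphi_{V_P}(r_P).
$$

We have the identity

$$
\varphi_{V_j}(r_j)=\varphi_{V_j}(r_{j-1})\,e^{-a_j^2/(2V_j)}\cosh(x_j)\,(1+\xi_j\tanh x_j).
$$

Telescoping shows that the log-ratio of the two densities is

$$
\log\frac{\varphi_{v_0}(r_0)}{\varphi_{V_0}(r_0)}+\sum_j\Big(\log\frac{1+\xi_j\chi_j}{1+\xi_j\tanh x_j}+\eta_j\Big),
$$

where

$$
\eta_j=\frac{a_j^2}{2V_j}-\frac12\log\Big(1+\frac{a_j^2}{V_j}\Big)+\frac{a_j^2r_{j-1}^2}{2V_j(V_j+a_j^2)}-\log\cosh x_j\le\frac{a_j^4}{4V_j^2}+\frac{x_j^4}{12}.
$$

The conditional mean of the logarithm inside the sum is a divergence between two signs. It is at most $C\{(\chi_j-\tanh x_j)^2+x_j^4\}$. For $|x_j|\le1$ this follows from the $\chi^2$ bound, and for $|x_j|>1$ the divergence is at most $2|x_j|+\log2$. Moreover,

$$
(\chi_j-\tanh x_j)^2\le C\{a_j^2r_{j-1}^2(v_j-V_j)^2+x_j^4\}.
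$$

Since $\chi_j$ has the sign of $a_jr_{j-1}$,

$$
\mathbb Er_j^2\le\mathbb Er_{j-1}^2+a_j^2,\qquad\mathbb Er_j^4\le\mathbb Er_{j-1}^4+6a_j^2\,\mathbb Er_{j-1}^2+a_j^4.
$$

These moments are bounded when $\sum_ja_j^2\le1$. On that event, the conditional Kullback–Leibler divergence from the ideal law to the target is at most

$$
C\Big\{(v_0-V_0)^2+\sum_ja_j^4+\sum_ja_j^2(v_j-V_j)^2\Big\}. \tag{14}
$$

Now average over times, bins and positions, using the original labels. The sum $\sum_ja_j^2$ has mean $\rho$ and variance at most $m_4$. It therefore exceeds one with probability at most $4m_4$.

Given $(t_j,a_j)$, the variable $V_j-\sigma^2=\sum_{l\ne j}a_l^2\mathbf 1\{t_l>t_j\}$ has mean $(1-t_j)(\rho-\mathbb Ea_j^2)$ and variance at most $m_4$. Thus $\mathbb E[(v_j-V_j)^2\mid t_j,a_j]\le2m_4$, and (14) has expectation at most $Cm_4$.

Under both laws, the $n$ observations are conditionally independent. Pinsker's inequality bounds the total variation distance between the ideal and target samples by

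$$
4nm_4+C\sqrt{nm_4}\le C'\sqrt{nm_4}.
$$

**Step Two: implementation without $w$.** At step $j$, let $\Phi_i\in\mathbb R^{P\times d}$ hold the features of observation $i$ for the entries already processed, with zeros elsewhere. For each bin $h$ and each $i\in I_{jh}=\{i:h_{ij}=h\}$, compute

$$
\zeta_i=\frac{\mathsf N(U_{ij})}{v_j}\Big(y_i\mathsf Y_{jh}-\langle\mathsf M_{jh,\cdot},\Phi_i\rangle\Big).
$$

Neither $\mathsf Y_{jh}$ nor the row $\mathsf M_{jh,\cdot}$ has been used before. Given the past, $\zeta$ is therefore Gaussian, and $\zeta_i$ has mean $a_{ij}r_{i,j-1}/v_j$. Its covariance $\Sigma$ is computable and satisfies

$$
\|\Sigma\|\le\sigma^{-4}\Big(\nu_1^2\sum_{i\in I_{jh}}y_i^2+\nu_2^2\Big\|\sum_{i\in I_{jh}}\Phi_i\Phi_i^\top\Big\|\Big). \tag{15}
$$

If $\|\Sigma\|>2/\pi$, abort with an arbitrary output. Otherwise add independent $N(0,(2/\pi)I-\Sigma)$ noise to $\zeta$, and let $\xi_{ij}$ be the sign of coordinate $i$. These signs are conditionally independent and have exactly the ideal means. Different bins use different rows of the input. The algorithm can thus be coupled to agree with the ideal sampler until it aborts.

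**Step Three: the probability of aborting.** Under the target law, the following bounds hold for all $j,h$, except with probability $4nm_4+C/n$:

$$
\#I_{jh}\le\frac{2n}d,\qquad\max_iy_i^2\le C\log n,\qquad\Big\|\sum_{i\in I_{jh}}\Phi_i^{-j}(\Phi_i^{-j})^\top\Big\|\le C\Big(\frac n{d^2}+P\log n\Big).
$$

Here $\Phi_i^{-j}$ holds the features of all entries other than $j$.

The first bound is binomial concentration. The second follows because $y_i$ is conditionally sub-Gaussian with bounded parameter when $\sum_ja_{ij}^2\le1$. For the third, the vectors $\Phi_i^{-j}$ are independent of each other and of $I_{jh}$. They have squared norm at most $P$ and second-moment matrix at most $I/d$, so Lemma 4 applies.

The matrix in (15) is, up to zero padding, a principal submatrix of the one just bounded. Hence these bounds and (12) exclude aborting. By Step One, they fail under the ideal law with probability at most $C\sqrt{nm_4}+C/n$. The coupling in Step Two completes the proof. ∎

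### S4 Supporting Lemmas

**Lemma 4 (Matrix Chernoff; Tropp, 2012).** Let $S$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $M$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\mathbb ES$. Then

$$
\mathbb P\{\lambda_{\min}(S)\le\mu_-/2\}\le re^{-\mu_-/(8M)},\qquad\mathbb P\{\lambda_{\max}(S)\ge t\}\le r\,2^{-t/M}\quad(t\ge6\mu_+).
$$

**Lemma 5 (Assouad; see Tsybakov, 2009, Theorem 2.12).** Let $\mathcal T_\xi=\sum_{u=1}^M\xi_ug_u$ for $\xi\in\{\pm1\}^M$, where the $g_u$ are orthogonal with squared norm $v$. Suppose the sample laws for sign vectors differing in one coordinate have Kullback–Leibler divergence at most one. Then every estimator satisfies $\max_\xi\mathbb E\|\hat{\mathcal T}-\mathcal T_\xi\|_2^2\ge cMv$ for an absolute constant $c>0$.
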